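\documentclass[preprint,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\CQ}{\mathit{CQ}}
\newcommand{\PQT}{\mathit{PQT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}

\title{BOUNDED DILATION RECONFIGURATION OF CROSSED CUBES AND HYPERCUBES: THE WORST-CASE FAULT THRESHOLD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parallel machine with faulty components can stay in service if a fault-free network is embedded into its surviving part. We study this problem for the crossed cube $\CQ_m$ with $N=2^m$ vertices and worst-case faults. We prove that a one-to-one embedding of $\CQ_{m-1}$ with bounded dilation can be guaranteed if and only if the number of faults is at most $N^{1-\Omega(1)}$. More precisely, let $m$ be large and $m^{-1/4}\le\eps\le 1/2$. Some set of at most $N^{1-\eps}$ faulty vertices forces dilation $\Omega(\eps^{-1/2}/\log^{3/2}(1/\eps))$, even if faulty vertices may relay messages and the guest is only $\CQ_{\lceil m/2\rceil}$. Conversely, $\CQ_{m-1}$ can be embedded around any $N^{1-\eps}$ faulty vertices and edges with dilation and congestion $O(\eps^{-2}\log(1/\eps))$. Both bounds also hold for hypercubes, and the upper bound holds for every sub-quadtree with at most $N/2$ vertices.
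\end{abstract}

\end{frontmatter}

\section{Introduction}

Embeddability and fault tolerance are two of the criteria by which an interconnection network is judged. They meet in the reconfiguration problem: after an adversary has destroyed some processors and links, we want to embed a fault-free network into what remains.

Trees are among the most studied guests. The complete binary tree is a subgraph of the smallest crossed cube large enough to hold it \cite{KB}. Ternary trees \cite{GNW}, and all trees of bounded degree \cite{BCLR}, embed into hypercubes with bounded dilation. Selmi, Zerarka and Cheriet \cite{SZC} studied dilation two embeddings of a particular sub-quadtree into crossed cubes, and proposed the fault-tolerant version as the next problem. A natural way to treat that problem for all guests at once is to rebuild a fault-free cube inside the faulty one. We ask how many faults this method can survive.

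The crossed cube was introduced by Efe \cite{Efe} as a variant of the hypercube with about half its diameter, and the closest earlier work concerns the hypercube itself. Let $N=2^m$ be its number of vertices. H{\aa}stad, Leighton and Newman \cite{HLN} obtained constant slowdown under random faults. For worst-case faults, Bruck, Cypher and Soroker \cite{BCSo} tolerate $m^{O(1)}$ faults for a large class of algorithms, and Aiello and Leighton \cite{AL} tolerate $m^{O(1)}$ faults in general. This is the largest number that we know of in the published literature on hypercubes. Butterflies, shuffle-exchange networks and two-dimensional arrays tolerate $N^{1-\eps}$ worst-case faults \cite{LMS,CMS}, by simulations that use redundant computation.

Less is known about obstructions. Benjamini, Cohen and Shinkar \cite{BCS} showed that a Hamming ball containing half of the hypercube can be avoided with bounded dilation. They also observed that a band of middle levels forces large dilation, because it separates the cube. A single middle level already has on the order of $N/\sqrt m$ vertices. Related questions on maps into dense subsets of the hypercube are studied in \cite{JS,BS,KK}.

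This paper locates the threshold. Let $D(m,\eps)$ be the least $D$ such that, for every set of at most $N^{1-\eps}$ faults in $\CQ_m$, there is a one-to-one embedding of $\CQ_{m-1}$ with dilation at most $D$ that avoids them. We prove that, for large $m$ and $m^{-1/4}\le\eps\le1/2$,
\begin{equation}\label{eq:main}
\frac{c_0\,\eps^{-1/2}}{\log^{3/2}(1/\eps)}\ \le\ D(m,\eps)\ \le\ C_0\,\eps^{-2}\log(1/\eps),
\end{equation}
where $c_0$ and $C_0$ are positive absolute constants. The same holds for hypercubes. Hence bounded dilation can be guaranteed exactly when the number of faults is at most $N^{1-\Omega(1)}$.

The lower bound is the main result. It shows that a fraction $2^{-m^{3/4}}$ of faulty vertices can force dilation $m^{1/8-o(1)}$, although such a set is far too small to split the network into large pieces. The upper bound shows that polynomial growth in $1/\eps$ is the true behavior, also when $\eps$ tends to zero with $m$ in the stated range. It controls congestion as well, and it gives fault-tolerant embeddings of all sub-quadtrees with at most $N/2$ vertices.

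Section 2 contains the definitions and two standard lemmas. Section 3 proves the two bounds (Theorems \ref{thm:lower} and \ref{thm:upper}) and their consequences. Section 4 concludes with the questions left open.

\section{PRELIMINARIES}

\subsection{Definition 01}

A \emph{sub-quadtree} is a rooted tree in which each vertex has at most four children. The particular sub-quadtree $\PQT_h$ of \cite{SZC} is the complete ternary tree with $h$ levels. It has $(3^h-1)/2$ vertices.

\subsection{Definition 02 \cite{Efe}}

The hypercube $Q_m$ and the crossed cube $\CQ_m$ both have the vertex set $\FF^m$. An edge of $Q_m$ changes one bit. For $\CQ_m$, group the bits of $u_{m-1}\dots u_0$ into pairs $a_i=u_{2i}$, $b_i=u_{2i+1}$. When $m$ is odd, the top pair has no $b$ bit. The edges of $\CQ_m$ are given by the following involutions:
\begin{itemize}
\item $\alpha_k$ changes $a_k$, and replaces $b_i$ by $b_i+a_i$ for all $i<k$;
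\item $\beta_k$ changes $b_k$, and replaces $b_i$ by $b_i+a_i$ for all $i<k$.
\end{itemize}
The replacement of $b_i$ by $b_i+a_i$ is Efe's pair relation.

\subsection{Definition 03}

An \emph{embedding} of a guest graph into a host graph maps vertices to vertices, and maps each edge to a path between the images of its ends. The \emph{load} is the largest number of vertices with the same image, and the embedding is \emph{one-to-one} if its load is one. The \emph{dilation} is the largest length of a path. The \emph{congestion} is the largest number of paths through a host edge. An embedding \emph{avoids} a set of faulty vertices and edges if none of its images or paths contains one of them.

We may use walks instead of paths and count traversals with multiplicity, since a walk can be shortened to a path. Under composition, dilations at most multiply, and so do congestions. A map between vertex sets is \emph{$L$-Lipschitz} if it sends adjacent vertices to vertices at distance at most $L$.

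\subsection{Notations and standard tools}

We write $\log$ for the logarithm to base two. The unit vectors are $e_i$. For binary vectors, $|x|$ is the Hamming weight and $\dist$ is the Hamming distance. For real vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{lemma}\label{lem:tail}
Let $Y_1,Y_2,\dots$ be finitely many random variables in $[0,b]$, revealed in order. Suppose that the conditional expectation of $Y_i$ given the past is at most a constant $\mu_i$, and that $\sum\mu_i\le\mu$. Then $\Pr(\sum Y_i>4\mu)\le e^{-2\mu/b}$.
\end{lemma}

\begin{proof}
Since $e^y\le1+2y$ on $[0,1]$, we have $\E\exp(\sum Y_i/b)\le e^{2\mu/b}$. Apply Markov's inequality.
\end{proof}

The next lemma is the rounding argument of Beck and Fiala \cite{BF}.

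\begin{lemma}\label{lem:round}
Suppose that each guest edge has a random walk of length at most $D$ assigned to it, and that each host edge is traversed at most $C$ times in expectation. Then one can choose a possible walk for each guest edge so that the congestion is at most $C+2D$.
\end{lemma}

\begin{proof}
Regard the probabilities of the walks as variables, and call those in $(0,1)$ floating. Suppose that $\nu>0$ variables float. Preserve the total probability of each guest edge with a floating walk, which gives at most $\nu/2$ equations. Preserve the expected use of each host edge that the floating walks traverse more than $2D$ times in total, which gives fewer than $\nu/2$ equations. We can therefore move the floating variables until one reaches $0$ or $1$, and repeat. Once a host edge is no longer preserved, its use increases by at most $2D$.
\end{proof}

\section{THE FAULT THRESHOLD FOR BOUNDED DILATION EMBEDDING INTO CROSSED CUBES}

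The proof of \eqref{eq:main} has four steps:
\begin{itemize}
\item Transfer the problem from crossed cubes to hypercubes.
\item Construct a small fault set that no embedding of small dilation avoids.
\item For an arbitrary fault set, embed the vertices away from the faults.
\item Embed the edges with small dilation and congestion.
\end{itemize}

\subsection{Transfer between $\CQ_m$ and $Q_m$}

Efe \cite{Efe} showed that the crossed cube can emulate the hypercube. We need both directions, with congestion, so we include a proof.

\begin{lemma}\label{lem:transfer}
There are bijective embeddings of $Q_m$ into $\CQ_m$ with dilation at most $4$, and of $\CQ_m$ into $Q_m$ with dilation at most $3$. Both have congestion $O(1)$.
\end{lemma}

\begin{proof}
The first embedding is the identity on vertices. To change only $a_k$ or only $b_k$, let $\delta$ be $\alpha_k$ or $\beta_k$, respectively. If $k=0$, use $\delta$. If $k>0$ and $a_{k-1}=1$, use $\delta,\beta_{k-1}$. If $k>0$ and $a_{k-1}=0$, use $\alpha_{k-1},\delta,\beta_{k-1},\alpha_{k-1}$. Each involution occurs in $O(1)$ of these words. An oriented host edge, a word and a position in the word determine the guest edge, so the congestion is $O(1)$.

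For the second embedding, define $\theta(a,b)=(a,b')$ from the top pair downward by
\[
b'_i=b_i+a_i\tau_i,\qquad \tau_i=\sum_{l>i}(a_l+b'_l).
\]
A missing top bit is read as $0$. This map is a bijection. Under $\alpha_k$ or $\beta_k$, a bit $b'_i$ with $i<k$ changes exactly when $a_i=1$ and $\tau_i$ does not change. Thus $\beta_k$ changes only $b'_k$. If $\tau_k=0$, then $\alpha_k$ changes only $a_k$. If $\tau_k=1$, then $\alpha_k$ changes $a_k$, $b'_k$ and $b'_l$, where $l$ is the largest index below $k$ with $a_l=1$. The last change is absent when there is no such $l$.

When three bits change, start at the end with $a_k=1$ and change $b'_l$ first. The first host edge determines $k$, as the least index above $l$ with $a_k=1$. Each later host edge determines $k$ by its direction, and then determines $l$. Again the congestion is $O(1)$.
\end{proof}

Let $Q_n[2]$ be the graph on $\FF^n\times\{0,1\}$ in which distinct vertices $(x,a)$ and $(x',a')$ are adjacent when $\dist(x,x')\le1$. It provides one spare place above each vertex of $Q_n$. The use of Hamming codes to spread congestion, as in the next proof, goes back to \cite{AL}.

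\begin{lemma}\label{lem:double}
There is a bijective embedding of $Q_n[2]$ into $Q_{n+1}$ with dilation at most $8$ and congestion $O(1)$.
\end{lemma}

\begin{proof}
The map $\iota(x)=(x_1,x_1+x_2,\dots,x_{n-1}+x_n,x_n)$ is a bijection onto the vectors of even weight. It embeds $Q_n$ with dilation $2$ and congestion $O(1)$.

Choose disjoint coordinate sets $I_0,I_1$ of the same size $2^r>(n+1)/4$, and label each bijectively by $\FF^r$. For a vertex $z$, add the labels of the $i\in I_0$ with $z_i=1$, and let $j(z)\in I_1$ have this sum as its label. Then $z\mapsto z^*=z+e_{j(z)}$ is an involution that changes parity. Map $(x,0)$ to $\iota(x)$ and $(x,1)$ to $\iota(x)^*$.

Join each even $z$ to $z^*$ by the paths $z,\ z+e_i,\ z^*+e_i,\ z^*$ with $i\in I_0$. A host edge is the first or last edge of $O(1)$ such paths. It is also the middle edge of $O(1)$ of them, since for given $y$ and $j\in I_1$ exactly one $i\in I_0$ satisfies $j(y+e_i)=j$. Distribute the $2n+1$ guest edges at $(x,1)$ evenly among the $2^r$ paths to $\iota(x)$. Join $\iota(x)$ to $\iota(x')$ by the embedding $\iota$.
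\end{proof}

\subsection{Faults that force large dilation}

In this subsection the vertices of $Q_n$ are written as $\{\pm1\}^n$. The faults are the vertices whose image under a random matrix is unusually long.

\begin{lemma}\label{lem:U}
Let $n\ge3$, $k\ge1$ and $\kappa=\sqrt{6\ln n/k}$. There is a real $k\times n$ matrix $U$ such that
\begin{equation}\label{eq:coh}
|\langle Uv,Uw\rangle-\langle v,w\rangle|\le\kappa\|v\|_1\|w\|_1\qquad(v,w\in\mathbb R^n),
\end{equation}
and such that the set
\[
F_U=\{y\in\{\pm1\}^n:\ \|Uy\|^2\ge8n\}
\]
has at most $2^{n-k}$ elements.
\end{lemma}

\begin{proof}
Choose the entries independently and uniformly from $\{\pm k^{-1/2}\}$. The columns are unit vectors. By Hoeffding's inequality, two given columns have inner product larger than $\kappa$ in absolute value with probability at most $2n^{-3}$. So \eqref{eq:coh} fails with probability at most $1/n$.

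For fixed $y$, we have $\|Uy\|^2=(n/k)\sum_{i=1}^kZ_i^2$, where the $Z_i$ are independent normalized sums of random signs. With $g$ a standard Gaussian variable,
\[
\E e^{Z_i^2/4}=\E e^{gZ_i/\sqrt2}\le\E e^{g^2/4}=\sqrt2.
\]
Hence $\Pr(y\in F_U)\le2^{k/2}e^{-2k}\le4^{-k}$, and $\Pr(|F_U|>2^{n-k})\le2^{-k}$. The two failure probabilities have sum less than one.
\end{proof}

For a map $\varphi:\{\pm1\}^I\to\{\pm1\}^n$, its \emph{linear part} is the matrix $M=\E[\varphi(x)x^{\mathsf T}]$, where $x$ is uniform. Parseval's identity gives $\|M\|^2\le n$. We first find a subcube on which the linear part is large, using random restrictions as in \cite{OD}.

\begin{lemma}\label{lem:linear}
There is an absolute constant $c_1>0$ with the following property. Let $n$ be large, let $L\ge1$, and let $f:Q_n\to Q_n$ be $L$-Lipschitz with load at most $2^{n/2}$. Then the restriction of $f$ to some subcube has a linear part $M$ with $\|M\|^2\ge c_1n/\log(2L)$.
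\end{lemma}

\begin{proof}
Write $f(x)=\sum_S\hat f(S)\prod_{i\in S}x_i$, where $\hat f(S)\in\mathbb R^n$. A Hamming ball of radius $n/20$ has at most $2^{0.29n}$ points. For independent uniform $x,x'$, the load bound therefore gives $\dist(f(x),f(x'))>n/20$ with probability at least $1/2$. Thus
\[
\sum_{S\ne\emptyset}\|\hat f(S)\|^2=2\,\E\dist(f(x),f(x'))\ge n/20.
\]
If $x^i$ denotes $x$ with coordinate $i$ changed, then
\[
\sum_S|S|\,\|\hat f(S)\|^2=\sum_i\E\dist(f(x),f(x^i))\le Ln.
\]
So the sets with $1\le|S|\le40L$ contribute at least $n/40$ to the first sum.

Let $r=\lceil\log(40L)\rceil$, and choose $p$ uniformly from $\{1,1/2,\dots,2^{-r}\}$. Put each coordinate into $I$ independently with probability $p$, and fix the other coordinates uniformly at random. The linear part of the restriction satisfies
\[
\E\|M\|^2=\sum_S\Pr(|S\cap I|=1)\,\|\hat f(S)\|^2 .
\]
For $1\le s\le40L$, one value of $p$ lies in $(1/(2s),1/s]$, and it has $sp(1-p)^{s-1}\ge1/(2e)$. Hence $\E\|M\|^2\ge n/(80e(r+1))$.
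\end{proof}

The next lemma is the central step. We increase the variance of the input along the at most $k$ directions that $UM$ detects. This changes few input bits, so the average derivative of the map stays correlated with $M$. Gaussian integration by parts \cite{Stein}, used as in the Cram\'er--Rao inequality, then shows that $\|U\varphi\|$ must become large somewhere.

\begin{lemma}\label{lem:hit}
Let $U,k,\kappa$ be as in Lemma \ref{lem:U}. Let $|I|\le n$, and let $\varphi:\{\pm1\}^I\to\{\pm1\}^n$ be $L$-Lipschitz, with linear part $M$ satisfying $\|M\|^2=an>0$. If
\begin{equation}\label{eq:hyp}
\kappa L^2\le\frac a{10}\qquad\text{and}\qquad L\sqrt{\frac kn}\le\frac{a^{3/2}}{2000},
\end{equation}
then the image of $\varphi$ meets $F_U$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the row space of $UM$. Its rank is at most $k$, so
\begin{equation}\label{eq:pi}
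\sum_i\|\Pi e_i\|\le\sqrt{nk}.
\end{equation}
Put $\lambda=10/\sqrt a\ge10$. Let $g$ be a standard Gaussian vector in $\mathbb R^I$, and define
\[
\xi=g+(\lambda-1)\Pi g,\qquad \zeta=g-(1-\lambda^{-1})\Pi g .
\]
The covariance of $\xi$ is $\Sigma=\mathrm{Id}+(\lambda^2-1)\Pi$, and $\zeta=\Sigma^{-1}\xi$. With signs taken coordinate by coordinate, put
\[
Y=\varphi(\sgn\xi),\qquad Y_0=\varphi(\sgn g),\qquad J=\E[Y\zeta^{\mathsf T}].
\]

\textbf{Step 1: the columns of $M$ and $J$ have $\ell_1$ norm at most $L$.}
Let $\partial_i\varphi$ be the value of $\varphi$ with $x_i=1$ minus its value with $x_i=-1$. Then $\|\partial_i\varphi\|_1\le2L$ everywhere, and $Me_i=\frac12\E\,\partial_i\varphi$. This proves the claim for $M$.

The density $p$ of $\xi$ satisfies $\zeta_i\,p=-\partial p/\partial\xi_i$. Integrating first over $\xi_i$ gives
\[
Je_i=\int_{\{\xi_i=0\}}\partial_i\varphi(\sgn\xi)\,p(\xi)\prod_{l\ne i}d\xi_l .
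\]
The integral of $p$ over this hyperplane is $(2\pi\Sigma_{ii})^{-1/2}<1/2$. So $\|Je_i\|_1\le L$.

\textbf{Step 2: $\langle J,M\rangle\ge0.6\,an$.}
We have
\begin{equation}\label{eq:three}
\langle J,M\rangle=\E\langle Y_0,Mg\rangle+\E\langle Y-Y_0,Mg\rangle+\E\langle Y,M(\zeta-g)\rangle .
\end{equation}
The signs of $g$ are independent of the absolute values of its coordinates, so the first term equals $\sqrt{2/\pi}\,an$. The second condition in \eqref{eq:hyp} says that $L\lambda\sqrt{nk}\le an/200$.

The vector $e_i+(\lambda-1)\Pi e_i$ has component at least $1$ along $e_i$, and its orthogonal component has norm at most $\lambda\|\Pi e_i\|$. Its angle with $e_i$ is therefore at most $\lambda\|\Pi e_i\|$. The probability that $\xi_i$ and $g_i$ have different signs is this angle divided by $\pi$. By \eqref{eq:pi} and the Lipschitz condition,
\[
\E\|Y-Y_0\|^2\le4L\,\frac{\lambda}{\pi}\sqrt{nk}\le\frac{an}{100}.
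\]
Since $\E\|Mg\|^2=an$, the second term of \eqref{eq:three} is at most $an/10$ in absolute value. The entries of $Y$ are $\pm1$, so the absolute value of the third term is at most
\[
\E\|M\Pi g\|_1\le L\,\E\|\Pi g\|_1\le L\sqrt{nk}\le an/200.
\]
As $\sqrt{2/\pi}>0.79$, the claim follows.

\textbf{Step 3: the image meets $F_U$.}
Steps 1 and 2, together with \eqref{eq:coh} and \eqref{eq:hyp}, give
\begin{equation}\label{eq:low}
\E\langle UY,UM\zeta\rangle=\sum_i\langle UJe_i,UMe_i\rangle\ge\langle J,M\rangle-\kappa L^2n\ge0.5\,an .
\end{equation}
In the same way, $\|UM\|^2\le an+\kappa L^2n\le2an$. Since $UM\Pi=UM$, we have $UM\zeta=UMg/\lambda$. If the image of $\varphi$ missed $F_U$, then $\|UY\|^2<8n$ would always hold, and
\[
\E\langle UY,UM\zeta\rangle\le\sqrt{8n}\,\frac{\|UM\|}{\lambda}\le0.4\,an .
\]
This contradicts \eqref{eq:low}.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $m^{-1/4}\le\eps\le1/2$. There is a set $F$ of at most $2^{(1-\eps)m}$ vertices of $\CQ_m$ such that every embedding of $\CQ_m$ into $\CQ_m$ with load at most $2^{m/2}$, and with no vertex image in $F$, has dilation at least
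\[
\frac{c_0\,\eps^{-1/2}}{\log^{3/2}(1/\eps)} .
\]
The paths are allowed to pass through $F$. The same bound holds for one-to-one embeddings of $\CQ_{m'}$ with $m/2\le m'\le m$ and no vertex image in $F$. Both statements also hold with hypercubes in place of crossed cubes.
\end{theorem}

\begin{proof}
We begin with hypercubes. Put $n=m$ and $k=\lceil\eps n\rceil\le2\eps n$, and take $F=F_U$. Let $f:Q_n\to Q_n$ have load at most $2^{n/2}$ and miss $F$. Let $L\ge1$ be its Lipschitz constant. We may assume that $L\le\eps^{-1/2}$.

Lemma \ref{lem:linear} gives a restriction of $f$ with $a\ge c_1/(2\log(1/\eps))$. For large $n$,
\[
\kappa L^2\le\sqrt{6\ln n}\;n^{-3/8}\,n^{1/4}\le a/10 .
\]
By Lemma \ref{lem:hit}, the second condition in \eqref{eq:hyp} must fail. So $L>a^{3/2}/(2000\sqrt{2\eps})$, which is the required bound. A one-to-one map from $Q_{m'}$ gives a map from $Q_m$ with load at most $2^{m/2}$ and the same Lipschitz constant, by ignoring $m-m'$ coordinates.

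For crossed cubes, take $F=\theta^{-1}(F_U)$, with $\theta$ from Lemma \ref{lem:transfer}. By that lemma, an embedding of dilation $D$ between crossed cubes with no vertex image in $F$ gives a $12D$-Lipschitz map between hypercubes that has the same load and misses $F_U$.
\end{proof}

\subsection{Vertex embedding}

We now turn to the upper bound and return to binary vectors. Let $n=m-1$ be large and $m^{-1/4}\le\eps\le1/2$. We use a small absolute constant $\gamma\le1/4$, and an absolute constant $c$ that is small in terms of $\gamma$. Put
\[
t=\lfloor c\eps^2n\rfloor,\qquad q=\lceil8/\eps\rceil,\qquad\sigma=7qt,\qquad d=\Big\lceil\frac nt\ln\frac{20}\eps\Big\rceil .
\]
Then $t=\Omega(\sqrt n)$, $\sigma\le63c\eps n$, $\sigma+8t\le\gamma n$ and $1/c\le d=O(\eps^{-2}\log(1/\eps))$. Fix a set $F\subseteq\FF^n$ with
\begin{equation}\label{eq:F}
|F|\le2^{(1-\eps/2)n}.
\end{equation}

The \emph{clusters} of a set $X\subseteq\FF^n$ are the components of the graph on $X$ that joins points at distance at most $6t$. We first find a sparse change of coordinates that breaks $F$ into clusters lying close to small subcubes. The matrix is a random low-density parity-check matrix, and the expansion estimate below is standard \cite{SS}. The conclusion is analogous to the clustering of solutions in random optimization problems \cite{Gam}, but here $F$ is arbitrary.

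\begin{lemma}\label{lem:A}
There is an invertible $n\times n$ matrix $A$ over $\FF$ such that:
\begin{enumerate}
\item[(a)] its columns have weight at most $d+1$, and its rows have weight at most $2d+1$;
\item[(b)] $|Av|>20$ whenever $0<|v|\le\gamma n$;
\item[(c)] for each cluster $K$ of $X=A^{-1}F$, there are $y_K\in K$ and a set $S_K$ of at most $\sigma$ coordinates such that every point of $K$ differs from $y_K$ in fewer than $t$ coordinates outside $S_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each column $d$ plugs and each row $2d$ sockets. Choose a uniformly random injection from plugs to sockets, and let $H_{ji}$ be the parity of the number of plugs of column $i$ in row $j$. There is a diagonal matrix $\Delta$ for which $A=H+\Delta$ is invertible: choose its entries in order so that each leading principal minor equals $1$. Property (a) holds. The estimates below cover all choices of $\Delta$ at once. Write $B(r)=\sum_{i\le r}\binom ni$.

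Condition on the plugs of a set $S$ of columns, and let $\omega$ be the sum of $s\le n/2$ other given columns of $H$. We claim that, for every $z$,
\begin{equation}\label{eq:anti}
\Pr(\omega=z)\le(2dn+1)\Big(\frac{1+e^{-ds/n}}2\Big)^{n-|S|}.
\end{equation}
The new plugs occupy a uniform $ds$-subset of the $R$ free sockets, where $dn\le R\le2dn$. Select instead each free socket independently with probability $p=ds/R\in[s/(2n),1/2]$. Exactly $ds$ sockets are selected with probability at least $1/(R+1)$, since $ds$ is a mode. In this model the rows are independent. At least $n-|S|$ rows have $d$ or more free sockets, and in such a row each parity has probability at most $(1+(1-2p)^d)/2$. This proves \eqref{eq:anti}.

\textbf{Property (b).} First let $s\le n/(64d)$, and expose the plugs of $s$ columns one at a time. Each plug lands in a row already hit with probability at most $2ds/n$. The probability that some $s$ columns have at least $ds/4$ such repeats is at most
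\[
(en/s)^s\,2^{ds}(2ds/n)^{ds/4}\le\big(32ed\,2^{1-d/4}\big)^s\le10^{-s},
\]
because $d$ is large. Outside these events, more than $ds/2$ rows are hit exactly once. Then $|Av|\ge|Hv|-|v|>(d/2-1)s>20$ for every $v$ of weight $s\ge1$.

Next let $n/(64d)<|v|\le\gamma n$. If $|Av|\le20$, then $|Hv|\le2\gamma n$. By \eqref{eq:anti}, this happens for some such $v$ with probability at most
\[
B(\gamma n)\,B(2\gamma n)\,(2dn+1)\Big(\frac{1+e^{-1/64}}2\Big)^n,
\]
which is $o(1)$ for small $\gamma$. So (b) fails with probability at most $1/9+o(1)$.

\textbf{Property (c).} Suppose that it fails for $K$, and fix $y\in K$. Start with $S_0=\emptyset$. Given $S_{i-1}$ of size at most $7(i-1)t$, where $i\le q$, some point of $K$ differs from $y$ in at least $t$ coordinates outside $S_{i-1}$. Follow a path in the cluster from $y$ to that point, and let $y+w_i$ be the first point with this property. Then $w_i$ has between $t$ and $7t$ nonzero coordinates outside $S_{i-1}$. Put $S_i=S_{i-1}\cup\supp w_i$. With $z=Ay$ and $u_i=\Delta w_i$, we obtain
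\begin{equation}\label{eq:stair}
z+Hw_i+u_i\in F,\qquad\supp u_i\subseteq S_i\qquad(1\le i\le q).
\end{equation}

There are $2^n$ choices of $z$, and at most $B(7t)4^\sigma$ choices of $(w_i,u_i)$ at each step. Fix all these choices, and expose the columns in $S_1$, $S_2\setminus S_1$, and so on. At step $i$, the vector $Hw_i$ is a known vector plus the sum of at least $t$ new columns. By \eqref{eq:F} and \eqref{eq:anti}, the conditional probability of the $i$th membership in \eqref{eq:stair} is at most
\[
(2dn+1)\,2^{\sigma-\eps n/2}(1+\eps/20)^n\le(2dn+1)\,2^{\sigma-0.4\eps n}.
\]
For small $c$ and large $n$, we have $B(7t)8^\sigma(2dn+1)\le2^{0.15\eps n}$, uniformly in $\eps$. So (c) fails with probability at most $2^n2^{-q\eps n/4}\le2^{-n}$.
\end{proof}

Fix this matrix $A$. Let $N_K$ be the set of points within distance $3t$ of the cluster $K$. These sets are pairwise disjoint, and each has diameter at most $\sigma+8t\le\gamma n$. Put
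\[
k(x)=\max\{0,\,2t-\dist(x,X)\},\qquad Z=\{x:k(x)>0\}.
\]
An edge of $Q_n$ is \emph{active} if it has an end in $Z$.

We push the vertices of $Z$ away from their clusters. The rule is a local variant of the map of \cite{BCS}, which moves vertices along the symmetric chains of \cite{BTK}. Fix a cluster $K$, take $y_K$ as the origin, and let $T$ be the complement of $S_K$. The \emph{level} of a point is its weight on $T$. Order $T$ uniformly at random, independently for different clusters.

Read the bits of $x$ on $T$ in this order as a walk from $0$, with step $+1$ for a zero and $-1$ for a one. A \emph{record} is a position at which the walk exceeds all its earlier values. The bit at a record is zero, and the number of records is the maximum of the walk. If $x$ has level at most $3t$, it has at least $|T|-6t\ge2t$ records. For $0\le k\le2t$, let $P_k(x)$ be obtained by changing the first $k$ records to ones.

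Put $P(x)=P_{k(x)}(x)$ for $x\in Z$, using the cluster nearest to $x$, and put $P(x)=x$ otherwise. Orient each active edge $xx'$ in a fixed way. Its \emph{push path} is the following shortest path from $P(x)$ to $P(x')$. First make the changes from zero to one in $T$, then the change in $S_K$ if there is one, and then the changes from one to zero in $T$. Within each group, follow the order of $T$.

Let $\rho(z)$ be the number of $x\in Z$ with $P(x)=z$. Let $\chi_i(z)$ be the number of push paths through the edge $\{z,z+e_i\}$.

\begin{lemma}\label{lem:push}
The map $P$ has the following properties.
\begin{enumerate}
\item[(a)] $P(x)\notin X$ for every $x$.
\item[(b)] Each push path has length at most $6$ and lies in the set $N_K$ of its cluster.
\item[(c)] $\rho(z)\le n$ and $\chi_i(z)\le(n+1)^8$ for all $z$ and $i$.
\item[(d)] $\E\rho(z)\le1/64$ and $\E\chi_i(z)\le96$ for all $z$ and $i$.
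\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $k(x)<t$, then $\dist(x,X)>t>k(x)$, so $P(x)\notin X$. If $k(x)\ge t$, then $P(x)$ has level at least $t$, so it is not in $K$. It is within distance $2t$ of $K$, so it is in no other cluster.

(b) Changing a zero of $x$ in $T$ to a one cannot increase any increment of the walk, so it creates no record. It lowers the maximum by at most two, so it destroys at most two records. The set of the first $k$ records therefore changes in at most four elements. A change in $S_K$ does not affect the records. Hence, for adjacent $x,x'$ and $|k-k'|\le1$, we have $\dist(P_k(x),P_{k'}(x'))\le1+4+1$. Both ends of a push path are within distance $2t$ of $K$, and $t\ge6$.

(c) We invert the rule as for Pitman's transform \cite{Pit}. Let $h$ and $h'$ be the walks of $x$ and $P(x)$, let $h^*$ be the running maximum of $h$, and let $\tau$ be the last changed position. For $j\le\tau$, we have $h'_j=h_j-2h^*_j\le-h^*_j$. Equality holds just before each record and at $\tau$. Thus
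\[
h^*_j=-\max_{j\le l\le\tau}h'_l\qquad(j\le\tau).
\]
So $P(x)$ and $\tau$ determine $x$, and $\rho(z)\le n$. A push path through $z$ has an end $P(x)$, with $x\in Z$, within distance $6$ of $z$. This gives $\chi_i(z)\le(n+1)^6n^2$.

(d) We may assume that $z\in N_K$, so that its level is less than $4t$. By symmetry, the positions changed in $x$ form a uniform $k(x)$-subset of its zeros in $T$, of which there are at least $n/2$. Therefore
\[
\E\rho(z)\le\sum_{k=1}^{2t}\binom{4t}{k}\Big/\binom{\lceil n/2\rceil}{k}\le\sum_{k\ge1}(8t/n)^k\le1/64 .
\]

To bound $\E\chi_i$, enlarge the family of push paths of $K$. Include the path from $P_k(x)$ to $P_{k'}(x')$ for all ordered adjacent pairs $x,x'$ of level at most $3t$, and all $0\le k,k'\le2t$ with $|k-k'|\le1$. The distribution of this family is invariant under permutations of $T$ and under translations supported on $S_K$.

Let $V_l=2^{|S_K|}\binom{|T|}l$ be the number of points of level $l$, where $l<4t$. The edges between levels $l$ and $l+1$ form one orbit, of size at least $nV_l/2$. For $i\in S_K$, the edges of direction $i$ in level $l$ form one orbit, of size $V_l/2$.

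A path first rises and then falls. So if it meets one of these orbits, it has an end of level at most $l$. Since $V_{j-1}\le V_j/2$ for $j\le l$, the number of pairs $(x,k)$ for which $P_k(x)$ has level at most $l$ is at most
\[
\sum_{j\le l}(l-j+1)V_j\le4V_l .
\]
Thus at most $2\cdot4V_l\cdot3n$ paths meet the first orbit, each at most twice. At most $2\cdot4V_l\cdot3$ paths meet an orbit of the second kind, each once, because they must have $x'=x+e_i$. Dividing by the orbit sizes gives the bounds $96$ and $48$.
\end{proof}

The map $P$ has small load and congestion only on average. To obtain uniform bounds, we share the work among many independently ordered clusters.

Call $v_i=A^{-1}e_i$ a \emph{jump}. Adding a jump will cost one host edge after we apply $A$. Choose disjoint coordinate sets $I_1,\dots,I_{10}$ of size $s=\lfloor n/10\rfloor$, and put
\[
W=\{v_{i_1}+\dots+v_{i_{10}}:\ i_1\in I_1,\dots,i_{10}\in I_{10}\}.
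\]
Then $|W|=s^{10}$. For $w\in W$, the \emph{jump walk} from $z$ to $z+w$ adds the ten summands in order. By Lemma \ref{lem:A}(b), distinct elements of $W$ are at distance more than $\gamma n$. Hence \emph{a translate of $W$ meets each $N_K$ at most once}. For a function $\psi$ on $\FF^n$, write
\[
\overline\psi(z)=\frac1{|W|}\sum_{w\in W}\psi(z+w).
\]

\begin{lemma}\label{lem:place}
The orders, and vectors $w(x)\in W$ for $x\in Z$, can be chosen so that:
\begin{enumerate}
\item[(a)] the points $f(x)=P(x)+w(x)$, $x\in Z$, are distinct;
\item[(b)] $\overline{\chi_i}(z)\le384$ and $\overline{\eta_i}(z)\le1/(2s)$ for all $z$ and $i$.
\end{enumerate}
Here $\eta_i(z)$ is the number of $x\in Z$ whose jump walk from $P(x)$ to $f(x)$ steps from $z$ to $z+v_i$.
\end{lemma}

\begin{proof}
Each of $\overline\rho(z)$ and $\overline{\chi_i}(z)$ is a sum of independent contributions, one for each cluster. By Lemma \ref{lem:push}(c), a contribution is at most $(n+1)^8/|W|=O(n^{-2})$. Apply Lemma \ref{lem:tail} with the means from Lemma \ref{lem:push}(d). Each of the bounds
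\[
\overline\rho(z)\le1/16,\qquad\overline{\chi_i}(z)\le384
\]
fails with probability $e^{-\Omega(n^2)}$. There are $(n+1)2^n$ bounds, so we can fix orders that satisfy all of them.

Now process the vertices $x\in Z$ in turn. If more than half of $P(x)+W$ has been taken by earlier vertices, stop. Otherwise, choose $w(x)$ uniformly among the vectors for which $P(x)+w(x)$ is free. Each choice has conditional probability at most $2/|W|$. Unprocessed vertices contribute zero to the sums below.

Fix $z$. Each vertex adds at most $1/|W|$ to the fraction of $z+W$ that is taken. The conditional expectations of these increments are bounded by constants with sum
\[
\frac2{|W|}\sum_{w\in W}\overline\rho(z+w)\le\frac18 .
\]
By Lemma \ref{lem:tail}, the final fraction exceeds $1/2$ with probability at most $e^{-|W|/4}$.

Similarly, let $i\in I_j$. Each vertex adds at most $1/|W|$ to $\overline{\eta_i}(z)$. For a uniform element of $W$, the $j$th summand equals $v_i$ with probability $1/s$, independently of the sum $w'$ of the earlier summands. So the conditional expectations are bounded by constants with sum $(2/s)\,\E\overline\rho(z+w')\le1/(8s)$. Hence $\overline{\eta_i}(z)>1/(2s)$ has probability at most $e^{-|W|/(4s)}$. For $i$ in none of the sets $I_j$, we have $\eta_i=0$.

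With positive probability none of these events occurs. In that case the process never stops early, and both (a) and (b) hold.
\end{proof}

Put $f(x)=x$ for $x\notin Z$. The vertex embedding is $x\mapsto Af(x)$. It is one-to-one on $Z$ and on the complement of $Z$.

\subsection{Edge embedding}

\begin{lemma}\label{lem:route}
The map $x\mapsto Af(x)$ extends to an embedding of $Q_n$ into $Q_n$ with dilation and congestion $O(d)$. Every vertex on its paths is within distance $7d$ of a point outside $F$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the graph obtained from $Q_n$ by adding all edges $\{z,z+v_i\}$. We first route in $\Gamma$. An edge that is not active is routed along itself.

For an active edge $xx'$, the \emph{base walk} goes from $f(x)$ to $P(x)$ along the reversed jump walk, follows the push path, and goes from $P(x')$ to $f(x')$ along the jump walk. The jump walk is omitted at an end outside $Z$. Choose $w\in W$ uniformly. The route of $xx'$ consists of three parts:
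\begin{itemize}
\item the jump walk from $f(x)$ to $f(x)+w$;
\item the base walk translated by $w$;
\item the reverse of the jump walk from $f(x')$ to $f(x')+w$.
\end{itemize}
It uses at most $40$ jumps and $6$ edges of $Q_n$.

By Lemma \ref{lem:place}, the middle parts use $\{z,z+e_i\}$ at most $384$ times in expectation. They use $\{z,z+v_i\}$ at most
\[
n\big(\overline{\eta_i}(z)+\overline{\eta_i}(z+v_i)\big)\le n/s
\]
times in expectation. Since $f$ has load at most two, each point is the origin of at most $2n$ of the jump walks in the first and third parts. Each step is uniform among $s$ jumps and independent of the earlier steps. So these parts use a jump edge at most $4n/s$ times in expectation. Lemma \ref{lem:round} now gives routes with congestion $O(1)$ in $\Gamma$.

Apply $A$. A jump edge becomes one edge of $Q_n$, and distinct jump edges remain distinct. Replace the image of $\{z,z+e_i\}$ by a path that changes the coordinates in $\supp(Ae_i)$ in increasing order. This path has length at most $d+1$. A host edge occurs for at most $2d+1$ values of $i$, and in at most two paths for each value. So the congestion is $O(d)$, and the dilation is at most $6d+46$.

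Finally, $Af(x)$ is within distance $10$ of $AP(x)$, and $AP(x)\notin F$ by Lemma \ref{lem:push}(a). Every vertex on a path at $x$ is thus within distance $6d+56\le7d$ of a point outside $F$.
\end{proof}

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0$ and $m_0$ such that the following holds for $m\ge m_0$ and $m^{-1/4}\le\eps\le1/2$. For every set of at most $2^{(1-\eps)m}$ faulty vertices and edges of $\CQ_m$, there is a one-to-one embedding of $\CQ_{m-1}$ into $\CQ_m$ that avoids the faults and has dilation and congestion at most
\[
C_0\,\eps^{-2}\log(1/\eps).
\]
The guest, the host, or both may be replaced by the hypercube of the same dimension.
\end{theorem}

\begin{proof}
Let $n=m-1$. Lemmas \ref{lem:transfer} and \ref{lem:double} give a bijective embedding $\Phi$ of $Q_n[2]$ into the host, with dilation at most $32$ and congestion $O(1)$. Declare one end of each faulty edge to be faulty. Let $F_0$ be the set of $z\in\FF^n$ for which $\Phi(z,0)$ or $\Phi(z,1)$ is within distance $32$ of a faulty vertex. Let $F$ be the set of points within distance $7d$ of $F_0$. Then
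\[
|F|\le(m+1)^{32+7d}\,2^{(1-\eps)m}.
\]
Here $d\log m=O(\sqrt m\log^2m)$, while $\eps m\ge m^{3/4}$. So \eqref{eq:F} holds for large $m$.

The embedding of Lemma \ref{lem:route} avoids $F_0$. Lift it to $Q_n[2]$ by sending $x$ to $(Af(x),1)$ if $x\in Z$, and to $(Af(x),0)$ otherwise. This map is one-to-one. Each route is a walk of positive length, so it lifts to a walk of the same length between the required ends, and the congestion does not increase. Composing with $\Phi$ gives an embedding of $Q_{m-1}$ that avoids all faults. For the guest $\CQ_{m-1}$, first apply Lemma \ref{lem:transfer}.
\end{proof}

\subsection{The threshold and the embedding of sub-quadtrees}

\begin{corollary}\label{cor:threshold}
Let $b(m)\ge1$. The following statements are equivalent, and the same is true for hypercubes.
\begin{enumerate}
\item[(a)] There is a constant $D$ such that, for all large $m$, every set of at most $b(m)$ faults in $\CQ_m$ is avoided by a one-to-one embedding of $\CQ_{m-1}$ with dilation at most $D$.
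\item[(b)] Statement (a) holds with both dilation and congestion bounded.
\item[(c)] $\limsup_{m\to\infty}\frac1m\log b(m)<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:upper} shows that (c) implies (b), and (b) implies (a). If (c) fails, then for every fixed $\eps>0$ there are infinitely many $m$ with $b(m)\ge2^{(1-\eps)m}$. Theorem \ref{thm:lower}, with $\eps$ small in terms of $D$, then contradicts (a).
\end{proof}

\begin{corollary}\label{cor:tree}
Let $m\ge m_0$ and $m^{-1/4}\le\eps\le1/2$, and suppose that $\CQ_m$ has at most $2^{(1-\eps)m}$ faulty vertices and edges. Every sub-quadtree with at most $2^{m-1}$ vertices has a one-to-one embedding into $\CQ_m$ that avoids the faults, with dilation and congestion $O(\eps^{-2}\log(1/\eps))$. In particular, this holds for $\PQT_h$ when $m=\lceil\log((3^h-1)/2)\rceil+1$.
\end{corollary}

\begin{proof}
Attach a path to a leaf so that the tree has exactly $2^{m-1}$ vertices. Its degree is at most five. Bhatt, Chung, Leighton and Rosenberg \cite{BCLR} proved that every tree of bounded degree embeds into the hypercube of the same size with dilation and congestion $O(1)$. Compose their embedding with the one in Theorem \ref{thm:upper}.
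\end{proof}

\section{Conclusion}

We have shown that an $N$-vertex crossed cube or hypercube can always be reconfigured into a cube of half its size, with bounded dilation, exactly when the number of worst-case faults is at most $N^{1-\Omega(1)}$. Lemmas \ref{lem:U}--\ref{lem:hit} give the obstruction, a set defined by one quadratic inequality. Lemmas \ref{lem:A}--\ref{lem:route} give the embedding, by separating the faults into clusters and moving the guest away from each cluster.

Three questions remain open. First, the exponent of $1/\eps$ in \eqref{eq:main} lies between $1/2$ and $2$, and we have not determined it. Second, Theorem \ref{thm:lower} concerns embeddings, so simulations with redundant computation might tolerate more faults. Third, Theorem \ref{thm:lower} does not apply to trees, and the dilation in Corollary \ref{cor:tree} depends on $\eps$. It would be interesting to know how many worst-case faults $\PQT_h$ can avoid with dilation two.

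\end{document}
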